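\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Remark,sibling=theorem,style=remark]{remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Gm}{G^{(m)}}
\newcommand{\Em}{E^{(m)}}
\newcommand{\rhom}{\rho^{(m)}}

\title{A Short Proof of the Free Log-Normal Limit\\
for a Non-Square Gaussian Matrix Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, de Dios Pont, Nica, and Roy showed that the spectrum of the covariance
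diffusion of a deep linear network has a deterministic mean-field limit, whose
$T$-transform solves a Burgers equation. We give a short, self-contained proof.
It\^o's formula for the resolvent and Gr\"onwall's inequality show that the
empirical $T$-transform is nearly constant along explicit curves on the
negative real axis. These nearly constant values are coordinates for the
spectral measure, so one estimate gives the existence of the limit, its
continuity, and convergence uniformly in time. The proof uses no eigenvalue
SDE, no non-collision theorem, and no tightness on path space. It also removes
the moment assumption and gives almost sure convergence.
\end{abstract}

\section{Introduction}

A deep linear network at initialization passes a data matrix
$x\in\mathbb{R}^{n_0\times m}$ through a product of independent matrices
$W_\ell$ with i.i.d.\ standard Gaussian entries. Its hidden layers
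$h_\ell\in\mathbb{R}^{n\times m}$ are
\begin{equation}
    h_1=\frac{1}{\sqrt{n_0}}W_0x\,,\qquad
    h_{\ell+1}=\frac{1}{\sqrt n}W_\ell h_\ell\,.
\end{equation}
When the width $n$ grows with $m$ fixed and $\ell/n\to t$, the feature
covariance $\frac1n h_\ell^\top h_\ell$ converges to a driftless diffusion
$\Phi_t$ \cite{LNR}. This \emph{covariance diffusion} is a continuous local
martingale with values in the positive semidefinite $m\times m$ matrices. It
starts from $\Phi_0=x^\top x/n_0$, and its entries satisfy
\begin{equation}
\label{eq:cov}
    d\langle\Phi^{\alpha\beta},\Phi^{\gamma\delta}\rangle_t
    =\bigl(\Phi_t^{\alpha\gamma}\Phi_t^{\beta\delta}
      +\Phi_t^{\alpha\delta}\Phi_t^{\beta\gamma}\bigr)\,dt\,.
\end{equation}
These defining properties are all that we use about it.

Li, de Dios Pont, Nica, and Roy \cite{LDNR} then let $m\to\infty$ on the
spectral clock $\tau=mt$, and identified the limit of the empirical spectral
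distribution
\begin{equation}
    \rhom_\tau:=\frac1m\sum_{i=1}^m\delta_{\lambda_i(X_\tau)}\,,
    \qquad X_\tau:=\Phi_{\tau/m}\,,\qquad \tau\in[0,\bar\tau]\,,
\end{equation}
where $\bar\tau<\infty$ is arbitrary. Their proof goes through the singular
particle system formed by the eigenvalues $\lambda_i$. In this article we obtain
the limit directly from \eqref{eq:cov}.

\subsection{Main Results}

Spaces $\cP(\cdot)$ of probability measures carry the weak topology. The
$T$-transform of $\mu\in\cP(\Rp)$ is
\begin{equation}
    G_\mu(z):=\int\frac{x}{z-x}\,\mu(dx)\,,
    \qquad z\in D:=\mathbb{C}\setminus\Rp\,.
\end{equation}
We write $\Gm_\tau$ for the transform of $\rhom_\tau$, and $G_\tau$ for that of
the limit $\rho_\tau$ below. The processes for different $m$ may be placed on a
common probability space in any way.

\begin{restatable}[Mean-Field Limit and Burgers Equation]{theorem}{meanfield}
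\label{thm:main}
Suppose that $\rhom_0\to\rho_0$ in $\cP(\Rp)$. Then there is a deterministic
continuous path $(\rho_\tau)_{\tau\in[0,\bar\tau]}$, starting from $\rho_0$,
such that $\rhom\to\rho$ almost surely in $C([0,\bar\tau],\cP(\Rp))$. Its
$T$-transform solves
\begin{equation}
\label{eq:burgers}
    \partial_\tau G_\tau(z)=-zG_\tau(z)\,\partial_zG_\tau(z)\,,\qquad z\in D\,,
\end{equation}
and $\rho_\tau$ is the only probability measure on $\Rp$ whose transform
satisfies
\begin{equation}
\label{eq:char}
    G_\tau\bigl(ve^{\tau G_0(v)}\bigr)=G_0(v)\,,\qquad v<0\,.
\end{equation}
\end{restatable}

This contains the main theorem of \cite{LDNR}, Theorem~1.2 there, which gives
convergence in probability under the further assumptions that $\Phi_0$ is
positive definite and $\sup_m\int x\,\rhom_0(dx)<\infty$. The description of the
limit in \cite[Corollary~1.3]{LDNR} follows from \eqref{eq:char}, with no
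restriction on the support of $\rho_0$.

\begin{restatable}[Free Log-Normal Law]{corollary}{lognormal}
\label{cor:free}
Let $\nu_\tau$ be the limit in Theorem~\ref{thm:main} for the initial law
$\delta_1$. Then
\begin{equation}
\label{eq:fixed}
    G_{\nu_\tau}(z)=\frac{1}{ze^{-\tau G_{\nu_\tau}(z)}-1}\,,\qquad z\in D\,.
\end{equation}
For every initial law $\rho_0\in\cP(\Rp)$, we have
$\rho_\tau=\rho_0\boxtimes\nu_\tau$.
\end{restatable}

The idea is that the curves $\tau\mapsto ve^{\tau G_0(v)}$ depend only on the
initial law, so we can follow $\Gm_\tau$ along them before knowing that a limit
exists. Section~\ref{sec:sde} does this and proves \eqref{eq:char} at finite
$m$, up to a vanishing error. Section~\ref{sec:limit} deduces the theorem and
the corollary, and Section~\ref{sec:discussion} comments on the scope of the
argument.

\subsection{Related Work}

The proof in \cite{LDNR} follows the classical scheme for Dyson Brownian motion
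\cite{RS}, \cite[Section~4.3]{AGZ}. It has four parts. The eigenvalues are shown
to separate instantly and never to collide (Appendix~B there), using \cite{GM}
and the existence of densities for elliptic diffusions. Their SDE is derived
(Theorem~1.1). The measure-valued paths are shown to be tight, with limit points
that solve a weak equation (Lemma~D.1). Finally, that equation is reduced to
\eqref{eq:burgers} and shown to have at most one solution (Lemma~D.2). We take
the characteristics on the negative axis, and the relation \eqref{eq:char}, from
this last part. Using them at finite $m$ makes the first three parts
unnecessary. No result of \cite{LDNR} is assumed below.

For the same flow, Ma{\l}ecki and P\'erez \cite{MP} obtained the path limit from
a positive point mass by tightness and a moment recursion. Auer and Voit
\cite{AV} obtained almost sure convergence at fixed times under assumptions on
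all initial moments. See \cite[Section~1.2]{LDNR} for a comparison of these
results. Equation \eqref{eq:burgers} is derived formally in
\cite[Section~16.3]{PB}, the law $\nu_\tau$ goes back to \cite{BV92}, and
\eqref{eq:char} is a form of the subordination relation studied in \cite{Zhong}.

Estimating a random resolvent along characteristics is an established method for
local laws. It was used by Huang and Landon \cite{HL} for Dyson Brownian motion,
and by von Soosten and Warzel \cite{SW} for Wigner matrices. The closest
precedent for Section~\ref{sec:sde} is the work of Adhikari and Landon \cite{AL}
on unitary Brownian motion, which combines the matrix It\^o formula, a
multiplicative Burgers equation, and Gr\"onwall's inequality. Those papers start
from a known global limit and work near the spectrum, where the estimates are
delicate. Here the method constructs the global limit, and positivity of
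$X_\tau$ lets us stay on the negative axis, where the Gr\"onwall constant is
$1/4$ for every spectrum.

\section{The Covariance SDE Along Characteristics}
\label{sec:sde}

We begin with the only stochastic calculation of the proof.

\begin{lemma}[Approximate Burgers Equation]
\label{lem:ito}
Let $z_0\in D$, $w\in\mathbb{R}$, and $z_\tau:=z_0e^{\tau w}$. Then
\begin{equation}
\label{eq:approx}
    \Gm_\tau(z_\tau)=\Gm_0(z_0)
    +\int_0^\tau\bigl(w-\Gm_s(z_s)\bigr)\,z_s\,\partial_z\Gm_s(z_s)\,ds
    +\Em_\tau\,,
\end{equation}
where $\mathbb{E}\sup_{\tau\leq\bar\tau}|\Em_\tau|^2\leq C/m^2$ and $C$ depends
only on $\bar\tau$ and $\arg z_0$. In particular,
$\sup_{\tau\leq\bar\tau}|\Em_\tau|\to0$ almost surely.
\end{lemma}

\begin{proof}
Summing \eqref{eq:cov} against the entries of complex symmetric matrices $A,B$
gives the It\^o rules
\begin{equation}
\label{eq:rules}
    dX\,A\,dX=\frac1m\bigl(\Tr(AX)\,X+XAX\bigr)\,d\tau\,,\qquad
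    \Tr(A\,dX)\Tr(B\,dX)=\frac2m\Tr(AXBX)\,d\tau\,.
\end{equation}
First fix $z\in D$. The resolvent $R:=(z-X)^{-1}$ is symmetric, commutes with
$X$, and is a smooth function of $X$ near the positive semidefinite cone. In
terms of $R$,
\begin{equation}
    \Gm=\frac1m\Tr(XR)=\frac zm\Tr R-1\,,\qquad
    \partial_z\Gm=-\frac1m\Tr(XR^2)\,.
\end{equation}
By It\^o's formula and the first rule in \eqref{eq:rules},
\begin{equation}
    dR=R\,dX\,R+R\,dX\,R\,dX\,R
      =R\,dX\,R+\Bigl(\Gm XR^2+\frac1mX^2R^3\Bigr)d\tau\,.
\end{equation}
Taking the trace and multiplying by $z/m$, we get
\begin{equation}
\label{eq:dG}
    d\Gm=-z\Gm\partial_z\Gm\,d\tau+d\Em\,,\qquad
    d\Em:=\frac{z}{m^2}\Tr(X^2R^3)\,d\tau+\frac zm\Tr(R^2\,dX)\,.
\end{equation}
Letting $z=z_\tau$ move adds the term $wz_\tau\partial_z\Gm\,d\tau$, which
gives \eqref{eq:approx}.

To bound the error, set $\kappa:=\sup_{x\geq0}(|z_0|+x)/|z_0-x|<\infty$. This
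number does not change when $z_0$ is multiplied by a positive constant, so the
operator norms of $zR$ and $XR$ are at most $\kappa$ along the whole curve. The
drift of $\Em$ is therefore at most $\kappa^3/m$ in modulus. By the second rule
in \eqref{eq:rules}, its local martingale part $M$ satisfies
\begin{equation}
    \frac{d}{d\tau}\langle M,\overline M\rangle_\tau
    =\frac{2|z|^2}{m^3}\Tr\bigl(R^2X\overline R{}^2X\bigr)
    \leq\frac{2\kappa^4}{m^2}\,.
\end{equation}
Doob's inequality now gives the claimed bound, with
$C=(\kappa^3\bar\tau+\kappa^2\sqrt{8\bar\tau})^2$. Hence
$\sum_m\sup_{\tau\leq\bar\tau}|\Em_\tau|^2$ has finite expectation, and its
terms tend to zero almost surely.
\end{proof}

From now on we assume that $\rhom_0\to\rho_0$, and we write
$H_\tau(v):=ve^{\tau G_0(v)}$ for $v<0$.

\begin{proposition}[Conservation Along Characteristics]
\label{prop:conserve}
For each $v<0$, almost surely,
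\begin{equation}
\label{eq:conserve}
    \sup_{\tau\leq\bar\tau}
    \bigl|\Gm_\tau(H_\tau(v))-G_0(v)\bigr|\longrightarrow0\,.
\end{equation}
\end{proposition}

\begin{proof}
For $z<0$ and any $\mu\in\cP(\Rp)$,
\begin{equation}
\label{eq:quarter}
    |z\,\partial_zG_\mu(z)|=\int\frac{|z|\,x}{(|z|+x)^2}\,\mu(dx)\leq\frac14\,.
\end{equation}
Let $Y_\tau:=\Gm_\tau(H_\tau(v))-G_0(v)$. Lemma~\ref{lem:ito} with $z_0=v$ and
$w=G_0(v)$ gives
$|Y_\tau|\leq|Y_0|+\frac14\int_0^\tau|Y_s|\,ds+|\Em_\tau|$. By Gr\"onwall's
inequality,
\begin{equation}
\label{eq:rate}
    \sup_{\tau\leq\bar\tau}|Y_\tau|
    \leq e^{\bar\tau/4}\Bigl(\bigl|\Gm_0(v)-G_0(v)\bigr|
      +\sup_{\tau\leq\bar\tau}|\Em_\tau|\Bigr)\,.
\end{equation}
The first term tends to zero because $x/(v-x)$ is bounded and continuous on
$\Rp$, and the second does so almost surely by the lemma.
\end{proof}

\section{Mean-Field Limit and the Free Log-Normal Law}
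\label{sec:limit}

It remains to recover the measure from the quantities in \eqref{eq:conserve}.
We do this in the compact metrizable space $\cP([0,\infty])$. In the variable
$q:=1/(1+x)\in[0,1]$, the kernel of the $T$-transform is
\begin{equation}
\label{eq:kernel}
    \frac{x}{z-x}=-\frac{1-q}{1-(1+z)q}\,.
\end{equation}
It thus extends continuously to $D\times[0,\infty]$, with the value $-1$ at
$x=\infty$, and it lies in $[-1,0]$ for $z<0$. This defines a holomorphic
function $G_\mu$ on $D$ for every $\mu\in\cP([0,\infty])$, and $G_\mu(z)$ is
jointly continuous in $(z,\mu)$. By \eqref{eq:kernel}, the Taylor coefficients
of $G_\mu$ at $z=-1$ are $\int(q^{k+1}-q^k)\,d\mu$ for $k\geq0$. They give all
the moments of the bounded variable $q$. By the identity theorem, $\mu$ is
therefore determined by the values of $G_\mu$ on any open interval of the
negative axis.

Enumerate the negative rationals as $v_1,v_2,\dots$, and give
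$[0,\bar\tau]\times[-1,0]^{\mathbb N}$ the metric
$|\tau-\tau'|+\sum_j2^{-j}|a_j-a_j'|$.

\begin{lemma}[Characteristic Coordinates]
\label{lem:coord}
Each $H_\tau$ maps $(-\infty,0)$ onto itself. The map
\begin{equation}
    \Psi:[0,\bar\tau]\times\cP([0,\infty])\to[0,\bar\tau]\times[-1,0]^{\mathbb N},
    \qquad
    \Psi(\tau,\mu):=\Bigl(\tau,\bigl(G_\mu(H_\tau(v_j))\bigr)_{j\geq1}\Bigr)\,,
\end{equation}
is injective, has closed image, and has a uniformly continuous inverse on that
image.
\end{lemma}

\begin{proof}
The function $H_\tau$ is continuous and $v\leq H_\tau(v)\leq e^{-\tau}v$, so it
maps $(-\infty,0)$ onto itself and the points $H_\tau(v_j)$ are dense there.
Hence $\Psi(\tau,\mu)$ determines $G_\mu$ on the negative axis, and so
determines $\mu$. Thus $\Psi$ is a continuous injection of a compact metric
space, and therefore a homeomorphism onto its compact image.
\end{proof}

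We can now prove the main result, which we recall for convenience.

\meanfield*

\begin{proof}
Let $g:=(G_0(v_j))_{j\geq1}$. By Proposition~\ref{prop:conserve}, on an event of
probability one,
\begin{equation}
\label{eq:psi}
    \Psi(\tau,\rhom_\tau)\longrightarrow(\tau,g)
    \qquad\text{uniformly in }\tau\in[0,\bar\tau]\,.
\end{equation}
The image of $\Psi$ is closed, so it contains every $(\tau,g)$, and we may
define
\begin{equation}
    (\tau,\rho_\tau):=\Psi^{-1}(\tau,g)\,.
\end{equation}
This path is deterministic and starts from the given $\rho_0$. Since
$\Psi^{-1}$ is uniformly continuous, the path is continuous, and \eqref{eq:psi}
gives $\rhom_\tau\to\rho_\tau$ in $\cP([0,\infty])$ uniformly in $\tau$. The
relation \eqref{eq:char} holds for rational $v$ by definition, and for all $v<0$
by continuity. It characterizes $\rho_\tau$ because $\Psi$ is injective.

The same relation shows that there is no mass at infinity:
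\begin{equation}
\label{eq:nomass}
    \rho_\tau(\{\infty\})\leq-G_\tau(H_\tau(v))
    =\int\frac{x}{|v|+x}\,\rho_0(dx)\longrightarrow0
    \qquad\text{as }v\to-\infty\,.
\end{equation}
So all our paths lie in $\cP(\Rp)$, which is a topological subspace of
$\cP([0,\infty])$. Uniform convergence to a continuous path on a compact
interval does not depend on the choice of compatible metric. Hence
$\rhom\to\rho$ almost surely in $C([0,\bar\tau],\cP(\Rp))$.

Finally, fix $z\in D$ and use \eqref{eq:approx} with $z_0=z$ and $w=0$. The
functions $x/(z-x)$ and $x/(z-x)^2$ are bounded and continuous on $\Rp$, so
bounded convergence gives
\begin{equation}
    G_\tau(z)=G_0(z)-\int_0^\tau zG_s(z)\,\partial_zG_s(z)\,ds\,.
\end{equation}
The integrand is continuous in $s$, and differentiating in $\tau$ gives
\eqref{eq:burgers}.
\end{proof}

\begin{remark}[Uniqueness for the Burgers Equation]
The proof did not need uniqueness for \eqref{eq:burgers}, but this follows too.
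Let $\widetilde G_\tau$ be the transform of a continuous path in $\cP(\Rp)$ that
starts from $\rho_0$ and solves \eqref{eq:burgers}. The chain rule gives
\eqref{eq:approx} for $\widetilde G$ with no error term. The right side of
\eqref{eq:rate} is then zero, so $\widetilde G$ satisfies \eqref{eq:char} and
the path is $\rho$.
\end{remark}

\begin{remark}[Random Initial Data]
The constant in Lemma~\ref{lem:ito} does not depend on $\Phi_0$. The proof
therefore applies unchanged to random $\Phi_0$ when $\rhom_0$ converges almost
surely to a deterministic $\rho_0$. If the initial convergence is in
probability, then so is the conclusion, by passing to subsequences.
\end{remark}

For the corollary we recall how $\boxtimes$ is computed. If $\mu\in\cP(\Rp)$ and
$\mu\neq\delta_0$, then $G_\mu$ is a decreasing bijection from $(-\infty,0)$
onto $(\mu(\{0\})-1,0)$. Write $K_\mu$ for its inverse, so that the
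$S$-transform is $S_\mu(w)=(1+w)/(wK_\mu(w))$. Bercovici and Voiculescu
\cite[Section~6]{BV93} showed that for any two such measures $\mu,\nu$, one has
$S_{\mu\boxtimes\nu}=S_\mu S_\nu$ on some interval $(-\varepsilon,0)$. The
deduction below is that of \cite{LDNR}, carried out on the negative axis.

\lognormal*

\begin{proof}
For the initial law $\delta_1$ we have $G_0(v)=1/(v-1)$. Any $z<0$ can be
written as $z=H_\tau(v)$, and then \eqref{eq:char} gives
$G_{\nu_\tau}(z)=1/(v-1)$ and $v=ze^{-\tau G_{\nu_\tau}(z)}$. Thus
$G_{\nu_\tau}(z)\,(ze^{-\tau G_{\nu_\tau}(z)}-1)=1$ for $z<0$. The identity
theorem extends this to $D$, which proves \eqref{eq:fixed}.

If $\rho_0=\delta_0$, then $\rho_\tau=\delta_0=\rho_0\boxtimes\nu_\tau$.
Otherwise \eqref{eq:char} says that $\rho_\tau\neq\delta_0$ and
$K_{\rho_\tau}(w)=e^{\tau w}K_{\rho_0}(w)$, that is,
$S_{\rho_\tau}(w)=e^{-\tau w}S_{\rho_0}(w)$. Since $S_{\delta_1}=1$, a special
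case is $S_{\nu_\tau}(w)=e^{-\tau w}$. Hence $\rho_\tau$ and
$\rho_0\boxtimes\nu_\tau$ have the same $S$-transform on some
$(-\varepsilon,0)$. Their $T$-transforms then agree on an open interval of the
negative axis, so the two measures are equal.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The two assumptions that we dropped served steps that are no longer present. In
\cite{LDNR}, positive definiteness supplies the ellipticity that separates the
eigenvalues, whereas the resolvent is smooth whatever their multiplicities. The
first moment bound supplies compact containment, which is replaced here by
\eqref{eq:nomass}. The argument also gives a rate: by \eqref{eq:rate} and
Lemma~\ref{lem:ito}, the error along each characteristic is at most
$e^{\bar\tau/4}$ times the initial error, plus a term of order $1/m$ in $L^2$.

The eigenvalue SDE of \cite[Theorem~1.1]{LDNR} is a separate finite-$m$ result,
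which we neither use nor reprove. Like the original theorem, ours concerns the
sequential limit, in which depth and width have already been sent to infinity.
A joint limit in depth, width, and $m$ would call for a version of
Lemma~\ref{lem:ito} for the discrete covariance chain, which we do not pursue
here.

\end{document}
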